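\documentclass[number]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\vv}{\mathbf v}
\newcommand{\uu}{\mathbf u}
\newcommand{\ww}{\mathbf w}
\newcommand{\zz}{\mathbf z}
\newcommand{\yy}{\mathbf y}
\newcommand{\ff}{\mathbf f}
\newcommand{\hh}{\mathbf h}
\newcommand{\cc}{\mathbf c}
\newcommand{\dd}{\mathbf d}
\newcommand{\nn}{\mathbf n}
\newcommand{\ee}{\mathbf e}
\newcommand{\sS}{\mathbf s}
\newcommand{\lift}{\mathbf l}
\newcommand{\TT}{\mathbf T}
\newcommand{\FF}{\mathbf F}
\newcommand{\HH}{\mathbf H}
\newcommand{\pphi}{\boldsymbol\phi}
\newcommand{\xxi}{\boldsymbol\xi}
\newcommand{\sig}{\boldsymbol\sigma}
\newcommand{\vsig}{\boldsymbol\varsigma}
\newcommand{\ttau}{\boldsymbol\tau}
\newcommand{\tS}{\mathbb S}
\newcommand{\D}{\mathbb D}
\newcommand{\A}{\mathbb A}
\newcommand{\tC}{\mathbb C}
\newcommand{\G}{\mathbb G}
\newcommand{\I}{\mathbb I}
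\newcommand{\M}{\mathbb M}
\newcommand{\N}{\mathbb N}
\newcommand{\tP}{\mathbb P}
\newcommand{\tQ}{\mathbb Q}
\newcommand{\E}{\mathcal E}
\newcommand{\g}{\mathfrak g}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fh}{\mathfrak h}
\newcommand{\eps}{\varepsilon}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{Shape differentiability of steady flows of non-Newtonian fluids without gradient bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

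\begin{abstract}
We consider steady flow past an obstacle in a bounded domain of $\R^n$, $n=2,3$, for an incompressible fluid of Carreau type with growth exponent $r$. We prove that the drag is Fr\'echet differentiable with respect to Lipschitz deformations of the obstacle, and we express its derivative through an adjoint state. No bound on the velocity gradient is used. For creeping flows the result holds for all $1<r<\infty$ and for data of any size. With inertia it holds for $r>3n/(n+2)$ at every solution whose linearization is injective; in the same range it holds without this condition for a semi-implicit time discretization of the unsteady problem. The obstacle is only Lipschitz, except that for $n=3$ and $r\notin(4/3,4)$ it is of class $C^{1,1}$. The derivative is characterized in the minimal weighted Sobolev space if $r\ge2$ and in the maximal one if $r\le2$.
\end{abstract}

\begin{keyword}
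shape optimization, shape gradient, shear-dependent viscosity, weighted Sobolev spaces
\end{keyword}
\end{frontmatter}

\section{Introduction}

Gradient methods for the design of bodies in viscous flow rest on a formula for the derivative of the cost with respect to the shape. For the steady Navier--Stokes equations, differentiability of the drag of a Lipschitz obstacle was proved in \cite{BFLS}. For shear-dependent viscosity such derivatives are used in computations, see e.g.\ \cite{ABH}, but the rigorous theory known to us is two-dimensional. Soko\l owski and Stebel treat time-dependent planar flows with growth exponent $2\le r<4$ in \cite{SS1}, and steady planar flows in \cite{SS2}. The proof in \cite{SS1} needs a bounded velocity gradient, supplied by \cite{Kap}. For lack of such a bound, three dimensions and $r<2$ are judged there to be out of reach.

We show that for steady flows, and for unsteady flows discretized in time, the bound is unnecessary. This gives shape differentiability in three dimensions, for shear-thinning fluids, and for obstacles with corners and edges, where the gradient is in general unbounded even for the Stokes system.

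The fluid occupies $\Omega:=B\setminus S\subset\R^n$, where $B$ is a container and $S$ an obstacle. Its velocity $\vv$ and pressure $p$ solve
\begin{equation}\label{P}\tag{$P(\Omega)$}
\begin{aligned}
\varrho\big(\dv(\vv\otimes\vv)+\tC\vv\big)-\dv\tS(\D\vv)+\nabla p&=\ff,\quad \dv\vv=0&&\text{in }\Omega,\\
\vv=\mathbf 0\ \text{ on }\partial S,\qquad \vv&=\vv_b&&\text{on }\partial B.
\end{aligned}
\end{equation}
Here $\D\vv$ is the symmetric gradient, $\tC$ is a constant skew-symmetric Coriolis tensor, and $\varrho\ge0$ is the density. The case $\varrho=0$ is that of creeping flow. The model example is the Carreau law $\tS(\tP)=(1+|\tP|^2)^{(r-2)/2}\tP$. With the Cauchy stress $\sig:=\tS(\D\vv)-p\I$, the outer normal $\nn$ of $\Omega$ and a constant vector $\dd$, the drag is
\begin{equation}\label{Jsurf}
J(\Omega):=\int_{\partial S}\sig\nn\cdot\dd .
\end{equation}

The obstruction is also familiar in optimal control. Gradient bounds underlie the differentiability results of \cite{Slawig,WR,HHM}. Without them, Casas and Fern\'andez \cite{CF} differentiated the solution of a scalar quasilinear equation with respect to its right-hand side for $r\ge2$, working in a weighted space. Arada \cite{Arada2} carried this approach over to shear-thickening fluids. For $r<2$, optimality conditions were obtained by passing through approximating problems \cite{CF,Arada1,Guerra}. As a by-product we obtain differentiability of the control-to-state map of creeping flow in this range.

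\subsection{Shape derivatives}

Fix a compact set $K\subset B$. Let $\mathcal T$ be the space of Lipschitz vector fields on $\R^n$ supported in $K$, with the norm $\norm\TT$ of $W^{1,\infty}$. For small $\TT\in\mathcal T$ the map $\yy(x):=x+\TT(x)$ is a bi-Lipschitz homeomorphism of $B$, and we put $\Omega_\TT:=\yy(\Omega)$. If $\vv_\TT$ solves $(P(\Omega_\TT))$, the material derivative $\dot\vv(\TT)$ is the part of $\vv_\TT\circ\yy-\vv$ that is linear in $\TT$.

Set $\A:=\tS'(\D\vv)$. The formal calculus \cite{SZ,SS1} leads to the adjoint system
\begin{equation}\label{Padj}\tag{$P_{\rm adj}(\Omega)$}
\begin{aligned}
-\dv(\A\D\ww)+\nabla\pi-\varrho\big(2(\D\ww)\vv+\tC\ww\big)&=\mathbf 0,\quad\dv\ww=0&&\text{in }\Omega,\\
\ww=\dd\ \text{ on }\partial S,\qquad\ww&=\mathbf 0&&\text{on }\partial B,
\end{aligned}
\end{equation}
and, with $\ttau:=\A\D\ww-\pi\I$, to the formula
\begin{equation}\label{classical}
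dJ(\Omega;\TT)=-\int_{\partial S}\Big(\ttau\nn\cdot\frac{\partial\vv}{\partial\nn}+\ff\cdot\dd\Big)\TT\cdot\nn .
\end{equation}
Two difficulties appear when $\nabla\vv$ is unbounded.

First, $\A$ is comparable to the weight $\omega:=(1+|\D\vv|)^{r-2}$. Smooth functions need not be dense in a weighted Sobolev space \cite{Zhikov}, so the linearized system may have several realizations, with different solutions. For $r\ge2$ the difference quotients of the velocity are bounded in the smallest one; this is the idea of \cite{CF}. Our observation is that for $r<2$ the difference quotients of the \emph{stress} are bounded in the dual weighted space, which selects the largest realization. No density theorem is needed in either case. A maximal weighted space arises in a related way for a semilinear equation in \cite{Christof}.

The second difficulty is specific to shapes. A deformation produces terms that contain the full gradient and the pressure, and no weighted Korn inequality is available to control them. We show that it suffices to have $\nabla\vv,\sig\in L^2$ near the obstacle. We prove this with the one-sided translations of Savar\'e \cite{Savare}, and by applying our shape stability estimate to deformations that slide $\Omega$ along itself. Stronger boundary regularity is known for smooth domains \cite{BKR,BR}; we do not use it.

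Section~\ref{s:prelim} contains the assumptions and the function spaces, and Section~\ref{s:main} the results. The linear problems are solved in Section~\ref{s:lin}. We pass to the fixed domain in Section~\ref{s:fixed} and prove the stability and integrability estimates in Section~\ref{s:stab}. The material derivative and the shape gradient are obtained in Sections~\ref{s:mat} and~\ref{s:grad}. Section~\ref{s:nondeg} deals with nondegeneracy and with the time discretization.

\section{Preliminaries}\label{s:prelim}

We write $(\nabla\vv)_{ij}=\partial_jv_i$. The norms of $L^q(\Omega)$, $W^{1,q}(\Omega)$ and $W^{-1,q}(\Omega)=W_0^{1,q'}(\Omega)^*$ are $\norm\cdot_q$, $\norm\cdot_{1,q}$ and $\norm\cdot_{-1,q}$. The divergence-free subspace of $W^{1,q}_0(\Omega)$ is $V^q$. Integrals are over $\Omega$ unless stated otherwise.

For $1<q<\infty$ we use Korn's inequality in $W_0^{1,q}$ and the following facts about bounded Lipschitz domains \cite{AG,Galdi}. The Bogovski\u\i\ operator $\mathcal B$ is a right inverse of $\dv$, bounded from the mean-zero subspace of $L^q$ to $W_0^{1,q}$. A functional in $W^{-1,q}$ that vanishes on $V^{q'}$ is the gradient of an $L^q$ function. A distribution $p$ with $\nabla p\in W^{-1,q}$ belongs to $L^q$, and $\norm p_q\le C\norm{\nabla p}_{-1,q}$ if $\int p=0$ (Ne\v cas' inequality).

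\subsection{Structural assumptions}

We assume $\tS=\partial\Phi$, where $\Phi\in C^2(\R^{n\times n}_{sym})$, $\Phi(0)=0$, $\tS(0)=0$ and, for some $r\in(1,\infty)$ and $C_1,C_2>0$,
\begin{equation}\label{structure}
C_1(1+|\tP|)^{r-2}|\tQ|^2\le\tS'(\tP)\tQ:\tQ\le C_2(1+|\tP|)^{r-2}|\tQ|^2
\end{equation}
for all symmetric $\tP,\tQ$. In particular $|\tS(\tP)|\le C(1+|\tP|)^{r-1}$. Throughout,
\[
a:=\min\{r,2\},\qquad b:=\min\{r',2\},\qquad\text{so that}\quad a\le r\le b',\quad b\le r'\le a'.
\]

\begin{lemma}\label{l:alg}
For symmetric $\tP,\tQ$ put $\ee=\tQ-\tP$, $\sS=\tS(\tQ)-\tS(\tP)$ and $\mu=(1+|\tP|+|\tQ|)^{r-2}$.
\begin{itemize}
\item[(i)] We have $\sS=\bar\A\ee$, where $\bar\A=\int_0^1\tS'(\tP+t\ee)\,dt$ is symmetric with eigenvalues comparable to $\mu$. Hence $\sS:\ee\simeq\mu|\ee|^2\simeq\mu^{-1}|\sS|^2$.
\item[(ii)] $\big|(1+|\tQ|)^{r/2}-(1+|\tP|)^{r/2}\big|^2\le C\mu|\ee|^2\le C\big(\Phi(\tQ)-\Phi(\tP)-\tS(\tP):\ee\big)$.
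\item[(iii)] Let $\tP,\tQ$ be fields with $L^r$ norms at most $R$, and let $I=\int\sS:\ee$. Then $\norm\ee_a^2+\norm\sS_b^2\le C_RI$. Moreover $\norm\ee_q^q\le CI$ if $2\le q\le r$, and $\norm\sS_q^q\le CI$ if $2\le q\le r'$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\gamma>-1$ one has $\int_0^1(1+|\tP+t\ee|)^\gamma dt\simeq(1+|\tP|+|\tQ|)^\gamma$, see \cite{DE}. This gives (i) and the first inequality in (ii). For the second one, keep the part $t\le1/2$ of the integral Taylor remainder.

If $r\ge2$, then $1\le\mu$, $\mu$ is bounded in $L^{r/(r-2)}$, and $|\ee|^{q-2}\le\mu$ for $2\le q\le r$. If $r\le2$, then $1\le\mu^{-1}$, $\mu^{-1}$ is bounded in $L^{r/(2-r)}$, and $|\sS|^{q-2}\le C\mu^{-1}$ for $2\le q\le r'$. Now (iii) follows from (i) and H\"older's inequality.
\end{proof}

\begin{assumption}\label{asm}
Let $n\in\{2,3\}$. The sets $B$ and $\Omega=B\setminus S$ are bounded Lipschitz domains, and $S\subset B$ is the closure of a Lipschitz domain. The stress satisfies \eqref{structure}, $\ff\in C^1(\overline B)$, and $\vv_b\in W^{1,r}(B)$ is divergence free and vanishes near $S$. In addition:
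\begin{itemize}
\item[(A)] $\varrho=0$ or $r>3n/(n+2)$;
\item[(B)] if $n=3$ and $r\notin(4/3,4)$, then $\partial S$ is of class $C^{1,1}$.
\end{itemize}
\end{assumption}

Put $X:=L^{2a'}(\Omega)$ if $\varrho>0$, and $X:=L^a(\Omega)$ if $\varrho=0$. By (A), the embedding $W^{1,a}(\Omega)\subset X$ is compact. When $\varrho=0$, all terms carrying the factor $\varrho$ are omitted.

\subsection{Weak formulation}

A weak solution of \eqref{P} is a pair $\vv\in\vv_b+V^r$, $p\in L^{r'}(\Omega)$ with $\int p=0$ such that
\begin{equation}\label{weak}
\int\Pi:\nabla\pphi+(\varrho\tC\vv-\ff)\cdot\pphi=0\quad\text{for all }\pphi\in W_0^{1,r}(\Omega),
\end{equation}
where $\Pi:=\sig-\varrho\,\vv\otimes\vv$. We extend $\vv$ by zero to $S$. As in \cite{SS1}, the drag of a weak solution is defined by the volume form of \eqref{Jsurf},
\begin{equation}\label{Jvol}
J(\Omega):=\int\Pi:\nabla\xxi+(\varrho\tC\vv-\ff)\cdot\xxi .
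\end{equation}
Here $\xxi$ is any Lipschitz field equal to $\dd$ on $S$ and to $\mathbf 0$ on $\partial B$. By \eqref{weak}, the value does not depend on this choice. We fix a divergence-free $\xxi\in C_c^\infty(B)$ equal to $\dd$ near $S$. Weak solutions and their drag in $\Omega_\TT$ are defined in the same way, with the same $\ff$ and $\vv_b$.

\subsection{The energy space}

Given $\vv\in W^{1,r}(\Omega)$, let $L^2_\omega$ be the $L^2$ space with weight $\omega=(1+|\D\vv|)^{r-2}$. H\"older's inequality gives
\begin{equation}\label{emb}
L^{b'}\subset L^2_\omega\subset L^a,\qquad L^2_{1/\omega}\subset L^b .
\end{equation}
Hence $\mathcal W:=\{\pphi\in V^a:\D\pphi\in L^2_\omega\}$, normed by $\norm{\D\pphi}_{L^2_\omega}$, is a Hilbert space. We define
\begin{equation}\label{E}
\E:=\begin{cases}\text{the closure of }V^r\text{ in }\mathcal W&\text{if }r\ge2,\\ \mathcal W&\text{if }r\le2.\end{cases}
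\end{equation}
In both cases $V^{b'}\subset\E\subset V^a$ continuously. The linearized operator is given by
\begin{align*}
\fa(\uu,\pphi)&:=\int\A\D\uu:\D\pphi+\varrho\,\fc(\uu,\pphi),\\
\fc(\uu,\pphi)&:=\int\tC\uu\cdot\pphi-(\uu\otimes\vv+\vv\otimes\uu):\nabla\pphi .
\end{align*}
A weak solution is called \emph{nondegenerate} if the only $\uu\in\E$ with $\fa(\uu,\pphi)=0$ for all $\pphi\in\E$ is $\uu=\mathbf 0$.

\subsection{Deformation of the shape}

Let $\M:=\I+\nabla\TT$, $\g:=\det\M$ and $\N:=\g\M^{-\top}$. The Piola identity states that $\dv\N=\mathbf 0$. With remainders in $L^\infty$,
\[
\g=1+\dv\TT+O(\norm\TT^2),\quad \M^{-1}=\I-\nabla\TT+O(\norm\TT^2),\quad\N=\I+\N'_\TT+O(\norm\TT^2),
\]
where $\N'_\TT:=(\dv\TT)\I-\nabla\TT^\top$. In Proposition~\ref{p:L2} we prove that every weak solution satisfies
\begin{equation}\label{L2}
\nabla\vv,\ \sig\in L^2(K\cap\Omega).
\end{equation}
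Equivalently, $\nabla\vv\in L^{b'}$ and $\sig\in L^{a'}$ on $K\cap\Omega$. We can therefore define
\[
\G_\TT:=\sym(\nabla\vv\nabla\TT)\in L^{b'},\qquad\lift_\TT:=\mathcal B(\tr\G_\TT)\in W_0^{1,b'}.
\]
Note that $\int\tr\G_\TT=\int_B\dv\vv\,\dv\TT=0$. Finally, put
\[
\fh(\TT,\pphi):=\int\big((\ff-\varrho\tC\vv)\dv\TT+(\nabla\ff)\TT\big)\cdot\pphi-\Pi\N'_\TT:\nabla\pphi .
\]
The linearized problem is to find $\dot\vv\in\lift_\TT+\E$ such that
\begin{equation}\label{Plin}\tag{$P_{\rm lin}(\Omega)$}
\fa(\dot\vv,\pphi)=\int\A\G_\TT:\D\pphi+\fh(\TT,\pphi)\quad\text{for all }\pphi\in\E .
\end{equation}
A weak solution of \eqref{Padj} is a pair $\ww\in\xxi+\E$, $\pi\in L^b(\Omega)$ with $\int\pi=0$ such that
\begin{equation}\label{adjweak}
\fa(\pphi,\ww)=0\quad\text{for }\pphi\in\E,\qquad\fa(\pphi,\ww)=\int\pi\dv\pphi\quad\text{for }\pphi\in W_0^{1,b'}(\Omega).
\end{equation}

\section{Main results}\label{s:main}

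We begin with the material derivative.

\begin{theorem}\label{t:mat}
Let Assumption~\ref{asm} hold and let $(\vv,p)$ be a nondegenerate weak solution of \eqref{P}. Then \eqref{Plin} has a unique solution $\dot\vv(\TT)$ for each $\TT\in\mathcal T$. There is $\delta>0$ such that, for all sufficiently small $\TT$, problem $(P(\Omega_\TT))$ has a weak solution with $\norm{\vv_\TT\circ\yy-\vv}_{1,r}\le\delta$. Every choice of such solutions satisfies
\[
\norm{\vv_\TT\circ\yy-\vv}_{1,a}\le C\norm\TT,\qquad\norm{\vv_\TT\circ\yy-\vv-\dot\vv(\TT)}_X=o(\norm\TT).
\]
Moreover, for each fixed $\TT\in\mathcal T$,
\[
\frac{\vv_{\eps\TT}\circ(\mathrm{id}+\eps\TT)-\vv}{\eps}\to\dot\vv(\TT)\quad\text{strongly in }W^{1,a}(\Omega)\text{ as }\eps\to0.
\]
\end{theorem}

The next theorem gives the shape gradient.

\begin{theorem}\label{t:grad}
Under the assumptions of Theorem~\ref{t:mat}, problem \eqref{Padj} has a unique weak solution $(\ww,\pi)$. Put $\ttau=\A\D\ww-\pi\I$ and
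\[
\mathbb E:=\big(\Pi:\nabla\ww+(\varrho\tC\vv-\ff)\cdot\ww\big)\I-\nabla\vv^\top\ttau-\nabla\ww^\top\Pi .
\]
\begin{itemize}
\item[(i)] The tensor $\mathbb E$ is integrable on $K\cap\Omega$. For every choice of $\vv_\TT$ in Theorem~\ref{t:mat},
\[
J(\Omega_\TT)=J(\Omega)+dJ(\Omega;\TT)+o(\norm\TT),
\]
where
\begin{equation}\label{dJ}
dJ(\Omega;\TT)=\int\mathbb E:\nabla\TT-(\nabla\ff)\TT\cdot\ww .
\end{equation}
\item[(ii)] The derivative depends only on the values of $\TT\cdot\nn$ on $\partial S$. With $d_S=\dist(\cdot,S)$,
\begin{equation}\label{layer}
dJ(\Omega;\TT)=-\lim_{t\searrow0}\frac1t\int_{\{0<d_S<t\}}\TT\cdot\mathbb E\nabla d_S .
\end{equation}
\item[(iii)] If $\partial S$ is $C^{1,1}$ and $\nabla\vv,p,\nabla\ww,\pi$ are continuous up to $\partial S$, then \eqref{layer} reduces to \eqref{classical}.
\end{itemize}
\end{theorem}

The nondegeneracy hypothesis is always satisfied for creeping flows, and it is typical otherwise.

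\begin{proposition}\label{p:nondeg}
Let Assumption~\ref{asm} hold.
\begin{itemize}
\item[(i)] If $\varrho=0$, then \eqref{P} has a unique weak solution, and it is nondegenerate.
\item[(ii)] For each $R>0$ there is $\varrho_0>0$ such that, if $\varrho<\varrho_0$, every weak solution with $\norm\vv_{1,r}\le R$ is nondegenerate.
\item[(iii)] For each $\varrho>0$ and $R>0$ there is a finite-dimensional space $Y\subset C_c^\infty(\Omega)$ with the following property. For every $\ff$ and almost every $\hh\in Y$, all weak solutions with force $\ff+\hh$ and $\norm\vv_{1,r}\le R$ are nondegenerate.
\end{itemize}
\end{proposition}

If $\vv_b=\mathbf 0$, the energy estimate bounds all weak solutions in terms of the force. For forces in a bounded set, the restriction $\norm\vv_{1,r}\le R$ is then void once $R$ is large.

Nondegeneracy is also automatic after discretization in time. Let $\Delta t>0$ and $\ff^1,\dots,\ff^L\in C^1(\overline B)$. Let $\vv^0\in C^1(\overline B)$ be divergence free and zero near $S$. For $j=1,\dots,L$ consider
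\begin{equation}\label{scheme}
\varrho\Big(\frac{\vv^j-\vv^{j-1}}{\Delta t}+\dv(\vv^j\otimes\vv^{j-1})+\tC\vv^j\Big)-\dv\tS(\D\vv^j)+\nabla p^j=\ff^j,
\end{equation}
with $\dv\vv^j=0$ and the boundary conditions of \eqref{P}. The drag $J^j$ at step $j$ is the residual of \eqref{scheme} tested with $\xxi$, as in \eqref{Jvol}.

\begin{theorem}\label{t:time}
Let Assumption~\ref{asm} hold with $\varrho>0$. For any $\Delta t$, any $L$ and data of any size, \eqref{scheme} has a unique weak solution in $\Omega_\TT$ for all small $\TT$. The maps $\TT\mapsto\vv^j_\TT\circ\yy\in X$ and $\TT\mapsto J^j(\Omega_\TT)$ are Fr\'echet differentiable at $\TT=\mathbf 0$.
\end{theorem}

The last result concerns distributed control. It does not need (B).

\begin{corollary}\label{c:control}
Let $\varrho=0$ and $1<r<\infty$, and let $\vv[\FF]$ be the velocity produced by a force $\FF\in W^{-1,r'}(\Omega)$. For every such $\FF$ and every $\HH\in W^{-1,a'}(\Omega)$, the quotient $(\vv[\FF+\eps\HH]-\vv[\FF])/\eps$ converges strongly in $W^{1,a}(\Omega)$ as $\eps\to0$. Its limit is the solution $\uu\in\E$ of $\fa(\uu,\pphi)=\dual\HH\pphi$ for all $\pphi\in\E$, where $\E$ and $\fa$ are formed with $\vv[\FF]$. In particular, for $1<r\le2$ the solution operator $W^{-1,r'}\to W^{1,r}$ is G\^ateaux differentiable at every point.
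\end{corollary}

\section{Well-posedness of \eqref{Plin} and of \eqref{Padj}}\label{s:lin}

\begin{lemma}\label{l:lin}
Let $(\vv,p)$ be a nondegenerate weak solution satisfying \eqref{L2}. Then \eqref{Plin} and \eqref{Padj} have unique solutions, and $\ttau\in L^b(\Omega)$.
\end{lemma}
\begin{proof}
By \eqref{structure}, $\int\A\D\uu:\D\pphi$ is an equivalent scalar product on $\E$. For $\varrho>0$ we have
\begin{equation}\label{cbound}
|\fc(\uu,\pphi)|\le C\norm\uu_X\norm\pphi_{1,a},
\end{equation}
and $\E\subset X$ is compact. By the Fredholm alternative and nondegeneracy, both $\uu\mapsto\fa(\uu,\cdot)$ and $\uu\mapsto\fa(\cdot,\uu)$ are isomorphisms from $\E$ onto $\E^*$.

By \eqref{L2}, $|\fh(\TT,\pphi)|\le C\norm\TT\norm\pphi_{1,a}$. By \eqref{emb}, the fields $\G_\TT$, $\D\lift_\TT$ and $\D\xxi$ lie in $L^2_\omega$. This gives unique $\dot\vv$ and $\ww$. Finally $\A\D\ww\in L^2_{1/\omega}\subset L^b$. So $\fa(\cdot,\ww)$ is bounded on $W_0^{1,b'}$, and it vanishes on $V^{b'}\subset\E$. This gives $\pi$.
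\end{proof}

\section{Formulation in the fixed domain}\label{s:fixed}

Write $\D_\TT\zz:=\sym(\nabla\zz\,\M^{-1})$. We first leave out the inertia and allow an arbitrary force $\FF\in W^{-1,r'}(\Omega)$. We seek $\hat\vv\in\vv_b+W_0^{1,r}(\Omega)$ and $\hat p\in L^{r'}(\Omega)$ with $\int\hat p=0$ such that
\begin{equation}\label{aux}
\tr\D_\TT\hat\vv=0,\qquad\int\hat\sig\N:\nabla\pphi=\dual\FF\pphi\quad\text{for all }\pphi\in W_0^{1,r}(\Omega),
\end{equation}
where $\hat\sig:=\tS(\D_\TT\hat\vv)-\hat p\I$. Note that $\hat\sig\N:\nabla\pphi=\g\,\hat\sig:\D_\TT\pphi$.

For each $q\in(1,\infty)$ and small $\TT$, the inequalities of Korn and Ne\v cas give, by absorption,
\begin{equation}\label{KN}
\norm\zz_{1,q}\le C\norm{\D_\TT\zz}_q,\qquad\norm\varpi_q\le C\norm{\dv(\varpi\N)}_{-1,q}
\end{equation}
for $\zz\in W_0^{1,q}$ and for $\varpi\in L^q$ with zero mean.

By the Piola identity, the operator $\pphi\mapsto\g\tr\D_\TT\pphi=\N:\nabla\pphi$ maps $W_0^{1,r}$ into functions of zero mean, and $\int\N:\nabla\vv_b=0$. This operator is a small perturbation of $\dv$, so it has a uniformly bounded right inverse. Hence the constraint in \eqref{aux} is satisfied by a field bounded independently of $\TT$. Minimize the strictly convex, coercive functional $\int\g\,\Phi(\D_\TT\hat\vv)-\dual\FF{\hat\vv-\vv_b}$ under this constraint. Together with its Lagrange multiplier, the minimizer is the unique solution
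\[
(\hat\vv,\hat p)=:\mathcal R(\TT,\FF)
\]
of \eqref{aux}. It is bounded in $W^{1,r}\times L^{r'}$, uniformly for small $\TT$ and bounded $\FF$.

The inertia is restored through the map $\mathcal F(\TT,\cdot):X\to W^{-1,a'}(\Omega)$,
\begin{equation}\label{F}
\dual{\mathcal F(\TT,\uu)}\pphi:=\int\g(\ff\circ\yy-\varrho\tC\uu)\cdot\pphi+\varrho(\uu\otimes\uu)\N:\nabla\pphi .
\end{equation}
By a change of variables, $\vv_\TT$ is a weak solution in $\Omega_\TT$ if and only if $\hat\vv=\vv_\TT\circ\yy$ is the velocity of $\mathcal R(\TT,\mathcal F(\TT,\hat\vv))$. Using the test field $\xxi\circ\yy^{-1}$ in \eqref{Jvol}, we then get
\begin{equation}\label{JT}
J(\Omega_\TT)=\int\hat\sig\N:\nabla\xxi-\dual{\mathcal F(\TT,\hat\vv)}\xxi,
\end{equation}
where the last term denotes the integral \eqref{F} with $\pphi=\xxi$.

\section{Shape stability of weak solutions}\label{s:stab}

\subsection{Estimates of differences}

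Fix $\FF_0\in W^{-1,r'}$. Let $(\vv,p)=\mathcal R(\mathbf 0,\FF_0)$ and $(\hat\vv,\hat p)=\mathcal R(\TT,\FF)$. Put
\[
\zz:=\hat\vv-\vv,\quad\ee:=\D_\TT\hat\vv-\D\vv,\quad\sS:=\tS(\D_\TT\hat\vv)-\tS(\D\vv),\quad\vsig:=\hat\sig-\sig,
\]
\[
\G:=\sym\big(\nabla\vv(\I-\M^{-1})\big),\qquad\dual\ell\pphi:=\dual{\FF-\FF_0}\pphi-\int\sig(\N-\I):\nabla\pphi .
\]
Subtracting the two problems gives
\begin{equation}\label{diff}
\ee=\D_\TT\zz-\G,\qquad\tr\ee=0,\qquad\int\g\,\vsig:\D_\TT\pphi=\dual\ell\pphi\quad\text{for }\pphi\in W_0^{1,r}.
\end{equation}
Since $\vsig:\ee=\sS:\ee$, the choice $\pphi=\zz$ yields
\begin{equation}\label{identity}
\int\g\,\sS:\ee=\dual\ell\zz-\int\g\,\vsig:\G .
\end{equation}

\begin{lemma}\label{l:stab}
Let $m_0:=\min\{r,r'\}$ and $m\in[m_0,2]$. Put $(\alpha,\beta):=(m',r')$ if $r\ge2$, and $(\alpha,\beta):=(r,m')$ if $r<2$. Suppose that $\nabla\vv,\sig\in L^m(K\cap\Omega)$. If $\kappa:=\norm\TT+\norm{\FF-\FF_0}_{-1,\alpha'}$ is small, then
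\[
\int\sS:\ee\le C\kappa^m,\qquad\norm\zz_{1,\alpha}+\norm\vsig_\beta\le C\kappa^{m-1}.
\]
\end{lemma}
\begin{proof}
We have $\alpha\le r\le\beta'$ and $\beta\le r'\le\alpha'$. By hypothesis, $\nabla\vv\in L^{\beta'}$ and $\sig\in L^{\alpha'}$ on $K\cap\Omega$. Hence $\norm\G_{\beta'}+\norm\ell_{-1,\alpha'}\le C\kappa$. Let $I=\int\sS:\ee$. From \eqref{KN}, \eqref{diff} and Lemma~\ref{l:alg}(iii),
\[
\norm\zz_{1,\alpha}+\norm\vsig_\beta\le C\big(\norm\ee_\alpha+\norm\sS_\beta+\kappa\big)\le C\big(I^{1/2}+I^{1/m'}+\kappa\big).
\]
Then \eqref{identity} gives $I\le C\kappa(I^{1/2}+I^{1/m'}+\kappa)$. By Young's inequality, $I\le C(\kappa^2+\kappa^m)\le C\kappa^m$. Inserting this into the previous display finishes the proof.
\end{proof}

For $m=m_0$ the hypothesis is void and $(\alpha,\beta)=(r,r')$. So $\mathcal R$ is continuous at $(\mathbf 0,\FF_0)$, with values in $W^{1,r}\times L^{r'}$. The same computation for two forces and one fixed $\TT$, with $\G=0$, shows that $\mathcal R(\TT,\cdot)$ is continuous. For $m=2$ we have $(\alpha,\beta)=(a,b)$, and the lemma is a Lipschitz estimate under \eqref{L2}.

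\subsection{Square integrability}

We need an embedding of Nikol'ski\u\i\ type \cite{Nik} and include its short proof. The coordinate vectors are denoted by $\mathbf i_j$.

\begin{lemma}\label{l:emb}
Let $U\in L^2(\R^n)$ and $0<s_j\le1$. Suppose $\norm{U(\cdot+h\mathbf i_j)-U}_{L^2}\le C|h|^{s_j}$ for small $h$ and $j=1,\dots,n$. Put $\Theta=\sum_j1/s_j$. Then $U\in L^q$ whenever $2\le q<\infty$ and $1/q>1/2-1/\Theta$.
\end{lemma}
\begin{proof}
Let $k_t$ be the normalized indicator function of $\prod_j[0,t^{1/s_j}]$, and let $U_t=k_t*U$. Then $\norm{U_t-U}_{L^2}\le Ct$, and
\[
U_t-U_{t/2}=k_t*(U-U_{t/2})-k_{t/2}*(U-U_t).
\]
Young's inequality gives $\norm{U_t-U_{t/2}}_{L^q}\le Ct^{1-\Theta(1/2-1/q)}$. Sum over dyadic $t$.
\end{proof}

The local version follows on multiplying $U$ by a cutoff function.

\begin{proposition}\label{p:L2}
Under Assumption~\ref{asm}, every weak solution of \eqref{P} satisfies \eqref{L2} for every compact $K\subset B$.
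\end{proposition}
\begin{proof}
In this proof $L^q_{loc}$ means $L^q(K\cap\Omega)$ for every compact $K\subset B$. We have $(\vv,p)=\mathcal R(\mathbf 0,\FF_0)$ with
\[
\FF_0=\ff-\varrho\big((\nabla\vv)\vv+\tC\vv\big)\in W^{-1,a'}\subset W^{-1,2}.
\]
Put $U:=(1+|\D\vv|)^{r/2}$ on $B$. Since $\Delta\vv=2\dv\D\vv$ in $B$, interior elliptic estimates show that $\D\vv\in L^q_{loc}$ implies $\nabla\vv\in L^q_{loc}$.

Similarly, if $1<q\le2$ and $\tS(\D\vv)\in L^q_{loc}$, then $p\in L^q_{loc}$. To see this, apply Ne\v cas' theorem to $\nabla p=\dv\tS(\D\vv)+\FF_0$ on the components of $B'\setminus S$, where $B'$ is a smooth open set with $S\subset B'\Subset B$.

\emph{Step 1: one-sided translations.} Let $x_0\in B$. Since $S$ is Lipschitz, there are a ball $B_{2\rho}(x_0)\Subset B$ and an open cone $\Gamma$ such that $(S\cap B_{2\rho})+h\subset S$ for all small $h\in\Gamma$. Take $\eta\in C_c^\infty(B_{2\rho})$ with $0\le\eta\le1$ and $\eta=1$ on $B_\rho$. Put
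\[
\yy(x)=x+\eta(x)h,\qquad\tilde\vv=\vv\circ\yy,\qquad\zz=\tilde\vv-\vv.
\]
Then $\yy(S)\subset S$, so $\zz\in W_0^{1,r}(\Omega)$. Moreover
\[
|\D\tilde\vv-(\D\vv)\circ\yy|+|\dv\zz|\le C|h|\,|(\nabla\vv)\circ\yy|,\qquad|\det\nabla\yy-1|\le C|h| .
\]
Consequently $\int_B\Phi(\D\tilde\vv)-\Phi(\D\vv)\le C|h|$ and $|\int p\dv\zz|\le C|h|$. Lemma~\ref{l:alg}(ii) and the equation tested with $\zz$ give
\begin{align*}
c\int_{B_\rho}|U(\cdot+h)-U|^2&\le\int\Phi(\D\tilde\vv)-\Phi(\D\vv)-\tS(\D\vv):\D\zz\\
&\le C|h|+|\dual{\FF_0}\zz| .
\end{align*}
If $\varrho=0$, the last term is $O(|h|)$.

Let $\varrho>0$, and suppose $\nabla\vv\in L^q_{loc}$ with $\frac{3n}{n+2}<q<\frac{3n}{n+1}$. Then $q<n$. With $q^*=nq/(n-q)$ we have $\norm\zz_q\le C|h|$ and $\norm\zz_{q^*}\le C$. Put
\begin{equation}\label{theta}
\theta=n+2-\frac{3n}q\in(0,1),\qquad\frac1t=\frac\theta q+\frac{1-\theta}{q^*}.
\end{equation}
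Then $1/q+1/q^*+1/t=1$. H\"older's inequality and interpolation give $|\dual{\FF_0}\zz|\le C\norm\zz_t\le C|h|^\theta$.

Every small vector is the difference of two vectors of $\Gamma$ of comparable length. Hence
\begin{equation}\label{half}
\norm{U(\cdot+h)-U}_{L^2(B_{\rho/2})}\le C|h|^{\theta/2}\quad\text{for all small }h\in\R^n,
\end{equation}
with $\theta=1$ if $\varrho=0$. Let $\bar q\ge r$ be the supremum of the $q$ for which $\nabla\vv\in L^q_{loc}$. Lemma~\ref{l:emb} gives $\bar q\ge rn/(n-\theta)$.

Suppose that $\varrho>0$ and $\bar q\le3n/(n+1)$. Letting $q\nearrow\bar q$ in \eqref{theta} gives $3n-2\bar q\ge rn$. As $\bar q\ge r$, this contradicts (A). So for $\varrho>0$ we have $\bar q>3n/(n+1)$. In all cases, therefore, \eqref{half} holds for every $\theta<1$, and
\[
\bar q\ge\frac{rn}{n-1}.
\]
The right-hand side exceeds $\max\{2,2(r-1)\}$ if $n=2$, and also if $n=3$ and $4/3<r<4$. This proves the proposition in those cases.

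\emph{Step 2: tangential deformations.} Let $n=3$ and $r\notin(4/3,4)$, so that $\partial S$ is $C^{1,1}$. If $r\le4/3$, then $\varrho=0$. If $r\ge4$, then $\vv$ is bounded. In both cases $\FF_0\in L^{a'}(\Omega)$.

Suppose that $\nabla\vv,\sig\in L^m_{loc}$ for some $m\in[m_0,2]$; this is true for $m=m_0$. Near $x_0\in\partial S$ choose coordinates in which $S=\{x_3\le\gamma(x')\}$ with $\gamma\in C^{1,1}$. Near $x_0\in\Omega$ take $\gamma=0$ and a neighbourhood that misses $S$. With a cutoff $\eta$ as above, $j\in\{1,2\}$ and small $h\in\R$, define
\[
\TT(x)=\Big(h\eta(x)\mathbf i_j,\ \gamma\big(x'+h\eta(x)\mathbf i_j\big)-\gamma(x')\Big).
\]
Then $\norm\TT\le C|h|$. The map $\yy=\mathrm{id}+\TT$ preserves $x_3-\gamma(x')$, so $\yy(\Omega)=\Omega$. Thus $\vv\circ\yy$ is the velocity of $\mathcal R(\TT,\FF)$ with $\FF=\g\,\FF_0\circ\yy$, and $\D_\TT(\vv\circ\yy)=(\D\vv)\circ\yy$. With $\alpha$ as in Lemma~\ref{l:stab} we have $\alpha'\le a'$, and
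\[
|\dual{\FF-\FF_0}\pphi|=\Big|\int\FF_0\cdot(\pphi\circ\yy^{-1}-\pphi)\Big|\le C|h|\norm\pphi_{1,\alpha}.
\]
Lemmas~\ref{l:stab} and~\ref{l:alg} give $\norm{U\circ\yy-U}_{L^2(B)}\le C|h|^{m/2}$.

In the coordinates $(x',x_3-\gamma(x'))$, the function $U$ therefore satisfies locally the hypothesis of Lemma~\ref{l:emb} with $s_1=s_2=m/2$. By \eqref{half} it does so with any $s_3<1/2$. Hence $U\in L^q_{loc}$ for all $q<2+m$. It follows that $\nabla\vv,\sig\in L^{\tilde m}_{loc}$ whenever $\tilde m\le2$ and $\tilde m<m_0(2+m)/2$. Since
\[
m_0(2+m)/2>m+(m_0-1)
\]
and $m_0>1$, we reach $m=2$ in finitely many steps.
\end{proof}

\section{Existence of the material derivative}\label{s:mat}

\subsection{The problem without inertia}

In this subsection $\FF_0\in W^{-1,r'}$ is arbitrary, and $(\vv,p)=\mathcal R(\mathbf 0,\FF_0)$ satisfies \eqref{L2}. If only the force is varied, we may take $K=\emptyset$, and then \eqref{L2} is void.

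For $\TT\in\mathcal T$ and $\HH\in W^{-1,a'}$, put $\dual{\ell_{\TT,\HH}}\pphi:=\dual\HH\pphi-\int\sig\N'_\TT:\nabla\pphi$. By the Lax--Milgram lemma there is a unique $\uu=:\mathcal L(\TT,\HH)$ such that
\begin{equation}\label{L}
\uu\in\lift_\TT+\E,\qquad\int\A(\D\uu-\G_\TT):\D\pphi=\dual{\ell_{\TT,\HH}}\pphi\quad\text{for all }\pphi\in\E .
\end{equation}
The field $\D\uu\in L^2_\omega$ is a bounded linear function of $(\G_\TT,\ell_{\TT,\HH})\in L^{b'}\times W^{-1,a'}$. It therefore converges weakly whenever $\TT$ converges weakly-$*$ in $W^{1,\infty}$ and $\HH$ converges weakly.

\begin{proposition}\label{p:key}
Let $\lambda_k\searrow0$. Suppose that $\TT_k\in\mathcal T$ and $\TT_k/\lambda_k\to\TT$ weakly-$*$ in $W^{1,\infty}$, and that $(\FF_k-\FF_0)/\lambda_k\weakly\HH$ in $W^{-1,a'}$. Let $(\hat\vv_k,\hat p_k)=\mathcal R(\TT_k,\FF_k)$ and $\uu=\mathcal L(\TT,\HH)$. Then
\begin{align*}
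\lambda_k^{-1}(\hat\vv_k-\vv)&\weakly\uu&&\text{in }W^{1,a},\\
\lambda_k^{-1}\big(\tS(\D_{\TT_k}\hat\vv_k)-\tS(\D\vv)\big)&\weakly\A(\D\uu-\G_\TT)&&\text{in }L^b .
\end{align*}
If the data converge strongly, then the first convergence is strong.
\end{proposition}
\begin{proof}
Let $\uu_k,\ee_k,\sS_k,\vsig_k,\G_k,\ell_k$ be the quantities $\zz,\ee,\sS,\vsig,\G,\ell$ of Section~\ref{s:stab}, formed with $(\TT_k,\FF_k)$ and divided by $\lambda_k$. Put
\[
\mu_k:=\big(1+|\D\vv|+|\D_{\TT_k}\hat\vv_k|\big)^{r-2}.
\]
Lemma~\ref{l:stab} with $m=2$ and Lemma~\ref{l:alg} give
\begin{equation}\label{bounds}
\norm{\uu_k}_{1,a}+\norm{\sS_k}_b+\norm{\vsig_k}_b+\int\mu_k|\ee_k|^2+\int\mu_k^{-1}|\sS_k|^2\le C .
\end{equation}
Lemma~\ref{l:stab} with $m=m_0$ gives $\hat\vv_k\to\vv$ in $W^{1,r}$ and $\hat\sig_k\to\sig$ in $L^{r'}$. Also $\G_k\weakly\G_\TT$ in $L^{b'}$ and $\ell_k\weakly\ell:=\ell_{\TT,\HH}$ in $W^{-1,a'}$.

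It suffices to identify the limits of subsequences. So assume that $\uu_k\weakly\bar\uu$ in $W_0^{1,a}$, that $\vsig_k\weakly\vsig$ in $L^b$, and that $\D_{\TT_k}\hat\vv_k\to\D\vv$ almost everywhere. By \eqref{diff},
\[
\ee_k\weakly\ee:=\D\bar\uu-\G_\TT\ \text{ in }L^a,\qquad\tr\ee=0 .
\]
We have $\sS_k=\A_k\ee_k$ as in Lemma~\ref{l:alg}(i), and $\A_k\to\A$ almost everywhere. By Egorov's theorem, outside a set of arbitrarily small measure this convergence is uniform and $\A$ is bounded. Together with \eqref{bounds}, this shows that $\sS_k\weakly\A\ee$ in $L^b$.

For $\pphi\in V^r$, subtracting the two equations gives
\begin{equation}\label{test}
\int\sS_k:\D\pphi=\Big\langle\frac{\FF_k-\FF_0}{\lambda_k},\pphi\Big\rangle-\int\hat\sig_k\frac{\N_k-\I}{\lambda_k}:\nabla\pphi\ \longrightarrow\ \dual\ell\pphi .
\end{equation}
It remains to show that $\bar\uu$ lies in $\lift_\TT+\E$ and that the limit equation holds on all of $\E$.

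\emph{The case $r\ge2$.} Here $\mu_k\ge\omega$, so $\ee_k$ is bounded in $L^2_\omega$. The field
\[
\D\uu_k-\ee_k=\lambda_k^{-1}\sym\big(\nabla\hat\vv_k(\I-\M_k^{-1})\big)
\]
is bounded in $L^r\subset L^2_\omega$. Its trace $\dv\uu_k$ is therefore bounded in $L^r$, and it converges weakly to $\dv\bar\uu=\tr\G_\TT$. Thus the fields $\uu_k-\mathcal B\dv\uu_k$ belong to $V^r$ and are bounded in $\E$. Their weak limit $\bar\uu-\lift_\TT$ belongs to $\E$. Since $b=r'$, we obtain from \eqref{test} that $\int\A\ee:\D\pphi=\dual\ell\pphi$ on $V^r$. By density this holds on $\E$.

\emph{The case $r\le2$.} Here $\mu_k\le\omega$, so $\sS_k$ is bounded in $L^2_{1/\omega}$ and converges weakly to $\A\ee$ in this space. In particular $\ee\in L^2_\omega$, whence $\bar\uu-\lift_\TT\in\mathcal W=\E$. Every $\pphi\in\E$ belongs to $V^r$, so it is admissible in \eqref{test}. It also has $\D\pphi\in L^2_\omega$, so the left-hand side of \eqref{test} converges to $\int\A\ee:\D\pphi$.

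In both cases $\bar\uu$ solves \eqref{L}, so $\bar\uu=\uu$.

\emph{Strong convergence.} If the data converge strongly, so do $\G_k$ and $\ell_k$. By \eqref{identity},
\[
\int\g_k\,\A_k\ee_k:\ee_k\to\dual\ell\uu-\int\vsig:\G_\TT .
\]
In the limit, $\vsig-\A\ee$ is a multiple of $\I$, and \eqref{diff} gives $\int\vsig:\D\pphi=\dual\ell\pphi$ for $\pphi\in W_0^{1,b'}$. Since $\D\lift_\TT-\G_\TT$ is traceless,
\begin{align*}
\int\A\ee:\ee&=\int\A\ee:\D(\uu-\lift_\TT)+\int\vsig:(\D\lift_\TT-\G_\TT)\\
&=\dual\ell\uu-\int\vsig:\G_\TT .
\end{align*}
So the $L^2$ norms of $\A_k^{1/2}\ee_k$ converge to that of $\A^{1/2}\ee$. These fields also converge weakly, again by Egorov's theorem, and hence strongly in $L^2$.

If $r\ge2$, the matrices $\A_k^{-1/2}$ are uniformly bounded and converge almost everywhere. If $r<2$, they converge in $L^{2r/(2-r)}$ by Vitali's theorem, because $\hat\vv_k\to\vv$ in $W^{1,r}$. In both cases $\ee_k\to\ee$ in $L^a$. By \eqref{diff} and Korn's inequality, $\uu_k\to\uu$ in $W^{1,a}$.
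\end{proof}

Taking $K=\emptyset$ proves Corollary~\ref{c:control}.

\begin{corollary}\label{c:frechet}
Let $(\hat\vv,\hat p)=\mathcal R(\TT,\FF_0+\HH)$. The maps
\[
(\TT,\HH)\mapsto\hat\vv\in X,\qquad(\TT,\HH)\mapsto\int\hat\sig\N:\nabla\xxi
\]
are Fr\'echet differentiable at the origin of $\mathcal T\times W^{-1,a'}$. Their derivatives are $\uu=\mathcal L(\TT,\HH)$ and $\int\A(\D\uu-\G_\TT):\D\xxi+\sig\N'_\TT:\nabla\xxi$.
\end{corollary}
\begin{proof}
Let $(\TT_k,\HH_k)\to0$ and put $\lambda_k=\norm{\TT_k}+\norm{\HH_k}_{-1,a'}$. Every subsequence has a further subsequence along which $(\TT_k,\HH_k)/\lambda_k$ converges weakly(-$*$) to some $(\TT,\HH)$. Along it, both $(\hat\vv_k-\vv)/\lambda_k$ and $\mathcal L(\TT_k,\HH_k)/\lambda_k$ converge to $\mathcal L(\TT,\HH)$ weakly in $W^{1,a}$, hence strongly in $X$. Their difference thus tends to zero, which proves the first claim.

As $\dv\xxi=0$, the difference quotient of the second map is
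\[
\int\sS_k:\D\xxi+\int\hat\sig_k\frac{\N_k-\I}{\lambda_k}:\nabla\xxi,
\]
and the same argument applies.
\end{proof}

\subsection{Proof of Theorem \ref{t:mat}}

Let $\FF_0=\mathcal F(\mathbf 0,\vv)$. Condition \eqref{L2} holds by Proposition~\ref{p:L2}, so Lemma~\ref{l:lin} provides $\dot\vv(\TT)$. We do not know that the solution operator is $C^1$. We therefore replace the implicit function theorem by a fixed point argument in the manner of \cite{Halkin}.

The map $\mathcal F$ is Fr\'echet differentiable at $(\mathbf 0,\vv)$ from $\mathcal T\times X$ to $W^{-1,a'}$, with
\begin{equation}\label{Fprime}
\dual{\mathcal F'(\TT,\zz)}\pphi=\fh(\TT,\pphi)+\int\sig\N'_\TT:\nabla\pphi-\varrho\,\fc(\zz,\pphi).
\end{equation}
Let $\mathcal K_\TT(\uu)$ be the velocity of $\mathcal R(\TT,\mathcal F(\TT,\uu))$. For each small $\TT$, the map $\mathcal K_\TT:X\to X$ is continuous and compact. By Corollary~\ref{c:frechet} and the chain rule,
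\[
\mathcal K_\TT(\vv+\zz)=\vv+\mathcal P\TT+\mathcal K'\zz+\mathbf r(\TT,\zz),\qquad\norm{\mathbf r(\TT,\zz)}_X=o(\norm\TT+\norm\zz_X),
\]
where $\mathcal P\TT+\mathcal K'\zz=\mathcal L(\TT,\mathcal F'(\TT,\zz))$.

By \eqref{L} and \eqref{Fprime}, the equation $\zz=\mathcal P\TT+\mathcal K'\zz$ is exactly \eqref{Plin}. The operator $\mathcal K'$ is compact on $X$, and $\mathrm{Id}-\mathcal K'$ is injective by nondegeneracy. So $\mathrm{Id}-\mathcal K'$ is invertible. Hence $\vv+\zz$ is a fixed point of $\mathcal K_\TT$ if and only if
\begin{equation}\label{fix}
\zz=\dot\vv(\TT)+(\mathrm{Id}-\mathcal K')^{-1}\mathbf r(\TT,\zz).
\end{equation}
The right-hand side is continuous and compact in $\zz$. Let $C_0$ exceed the norm of $\dot\vv:\mathcal T\to X$. For small $\TT$, the right-hand side maps the ball $\norm\zz_X\le C_0\norm\TT$ into itself, so Schauder's theorem gives a solution. By the continuity of $\mathcal R$, this solution tends to zero in $W^{1,r}$ as $\TT\to\mathbf 0$.

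Conversely, let $\delta$ and $\TT$ be small, and let $\zz$ solve \eqref{fix} with $\norm\zz_{1,r}\le\delta$. Absorbing the remainder gives $\norm\zz_X\le C\norm\TT$, and then $\norm{\zz-\dot\vv(\TT)}_X=o(\norm\TT)$. It follows that
\[
\mathcal F(\TT,\vv+\zz)=\FF_0+\mathcal F'(\TT,\dot\vv(\TT))+o(\norm\TT)\quad\text{in }W^{-1,a'}.
\]
Lemma~\ref{l:stab} with $m=2$ now gives the Lipschitz estimate in $W^{1,a}$. The last part of Proposition~\ref{p:key} gives the strong convergence in a fixed direction. \qed

\section{Shape gradient of $J$}\label{s:grad}

We prove Theorem~\ref{t:grad}. The adjoint state exists by Lemma~\ref{l:lin}.

(i) On $K\cap\Omega$ we have $\Pi\in L^{a'}$, $\nabla\ww\in L^a$, $\nabla\vv\in L^{b'}$ and $\ttau\in L^b$. So $\mathbb E$ is integrable there. By \eqref{JT}, Corollary~\ref{c:frechet}, Theorem~\ref{t:mat} and the chain rule, the drag is Fr\'echet differentiable, with
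\[
dJ(\Omega;\TT)=\fa(\dot\vv,\xxi)-\int\A\G_\TT:\D\xxi-\fh(\TT,\xxi).
\]
Since $\ww-\xxi\in\E$, equation \eqref{Plin} allows us to replace $\xxi$ by $\ww$. Since $\dot\vv-\lift_\TT\in\E$, \eqref{adjweak} gives
\[
\fa(\dot\vv,\ww)=\fa(\lift_\TT,\ww)=\int\pi\tr\G_\TT .
\]
Therefore $dJ(\Omega;\TT)=-\int\ttau:(\nabla\vv\nabla\TT)-\fh(\TT,\ww)$. This is \eqref{dJ}, because
\[
\ttau:(\nabla\vv\nabla\TT)=\nabla\vv^\top\ttau:\nabla\TT,\qquad\Pi\N'_\TT:\nabla\ww=\big((\Pi:\nabla\ww)\I-\nabla\ww^\top\Pi\big):\nabla\TT .
\]

(ii) Let $\TT\cdot\nn=0$ almost everywhere on $\partial S$, and let $\yy_t$ be the flow of $\TT$. The function $\zeta(t)=\int_Sd_S\circ\yy_t$ satisfies $\zeta(0)=0$ and
\[
\zeta'(t)=\int_S\TT\cdot\nabla(d_S\circ\yy_t)=-\int_S(d_S\circ\yy_t)\dv\TT .
\]
By Gronwall's inequality $\zeta\equiv0$. So $\yy_t(S)\subset S$ for all real $t$, and thus $\yy_t(\Omega)=\Omega$.

The fields $\TT_t=\yy_t-\mathrm{id}$ lie in $\mathcal T$ and satisfy $\norm{\TT_t}\le C|t|$. Also $\TT_t/t\to\TT$ weakly-$*$. Since $\vv\circ\yy_t\to\vv$ in $W^{1,r}$, we may choose $\vv_{\TT_t}=\vv$ in (i), which gives $dJ(\Omega;\TT_t)=o(t)$. The functional \eqref{dJ} is weakly-$*$ continuous, so $dJ(\Omega;\TT)=0$. This proves the first claim.

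For general $\TT$, put $\chi_t=(1-d_S/t)_+$. By the first claim, $dJ(\Omega;\TT)=dJ(\Omega;\chi_t\TT)$. Insert $\nabla(\chi_t\TT)=\chi_t\nabla\TT+\TT\otimes\nabla\chi_t$ into \eqref{dJ} and let $t\searrow0$. The terms containing the factor $\chi_t$ tend to zero by dominated convergence, and \eqref{layer} follows.

(iii) Under these hypotheses the limit in \eqref{layer} is $\int_{\partial S}\TT\cdot\mathbb E\nn$. On $\partial S$ we have $\vv=\mathbf 0$, $\ww=\dd$, $\nabla\vv=\partial_\nn\vv\otimes\nn$ and $\nabla\ww=\partial_\nn\ww\otimes\nn$. The two terms containing $\sig\nn\cdot\partial_\nn\ww$ cancel, and
\[
\mathbb E\nn=-(\ttau\nn\cdot\partial_\nn\vv+\ff\cdot\dd)\nn .\qquad\qed
\]

\section{Nondegeneracy and discretization in time}\label{s:nondeg}

\subsection{Proof of Proposition \ref{p:nondeg}}

Part (i) follows from Section~\ref{s:fixed} and the coercivity of $\int\A\D\uu:\D\pphi$.

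Let $\varrho>0$ and $\norm\vv_{1,r}\le R$. Since $\tC$ is skew-symmetric, \eqref{emb} and Korn's inequality give
\begin{equation}\label{garding}
\fa(\uu,\uu)\ge c_R\norm\uu_{1,a}^2-\varrho C_R\norm\uu_X\norm\uu_{1,a}\quad\text{for }\uu\in\E,
\end{equation}
with constants independent of $\varrho$. This proves (ii).

For (iii) we follow the Sard-type approach of Foias and Temam \cite{FT}, with the area formula for Lipschitz maps in place of Sard's theorem. Let $\vv_1,\vv_2$ be solutions of norm at most $R$ with forces $\ff+\hh_1$ and $\ff+\hh_2$. Test their difference with $\zz=\vv_1-\vv_2$. After adjusting the constants in \eqref{garding}, Lemma~\ref{l:alg}(iii) gives
\begin{equation}\label{two}
c_R\norm\zz_{1,a}^2-\varrho C_R\norm\zz_X\norm\zz_{1,a}\le\int(\hh_1-\hh_2)\cdot\zz .
\end{equation}

There are a finite-dimensional $Y\subset C_c^\infty(\Omega)$ and $\Lambda>0$ such that
\begin{equation}\label{ehrling}
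\varrho C_R\norm\zz_X\norm\zz_{1,a}\le\tfrac12c_R\norm\zz_{1,a}^2+\Lambda\norm{P\zz}_2^2\quad\text{for all }\zz\in W_0^{1,a},
\end{equation}
where $P$ is the $L^2$-orthogonal projection onto $Y$. Indeed, suppose not, and take increasing spaces $Y_k$ with dense union and $\Lambda=k$. We obtain $\zz_k$ with $\norm{\zz_k}_{1,a}=1$, $\norm{P_k\zz_k}_2\to0$ and $\norm{\zz_k}_X$ bounded below. Then $\zz_k\weakly\mathbf 0$, which contradicts the compactness of $W^{1,a}\subset X$.

Let $Z\subset Y$ be the set of all $\cc=\hh+\Lambda P\vv$, where $\hh\in Y$ and $\vv$ is a solution with force $\ff+\hh$ and norm at most $R$. By \eqref{two} and \eqref{ehrling},
\[
\tfrac12c_R\norm{\vv_1-\vv_2}_{1,a}^2\le\int(\cc_1-\cc_2)\cdot(\vv_1-\vv_2).
\]
So $\vv=\vv(\cc)\in W^{1,a}$ and $\hh=\Psi(\cc)=\cc-\Lambda P\vv(\cc)$ are well-defined Lipschitz functions on $Z$. Extend $\Psi$ to a Lipschitz map $Y\to Y$.

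Call $\cc\in Z$ \emph{good} if it is a density point of $\overline Z$ and $\Psi'(\cc)$ exists and is invertible. By the theorems of Lebesgue and Rademacher and the area formula \cite{EG}, the remaining points of $Z$ have a null image under $\Psi$. It thus suffices to show that $\vv=\vv(\cc)$ is nondegenerate when $\cc$ is good.

Let $\uu\in\E$ satisfy $\fa(\uu,\cdot)=0$ on $\E$, and put $\mathbf k=\Lambda P\uu$. By density there are $\cc_k\in Z$ and $\lambda_k\searrow0$ with $(\cc_k-\cc)/\lambda_k\to\mathbf k$. Along a subsequence, $(\vv(\cc_k)-\vv)/\lambda_k$ converges in $X$ to some $\tilde\uu$. Then
\[
\Psi'(\cc)\mathbf k=\mathbf k-\Lambda P\tilde\uu=\Lambda P(\uu-\tilde\uu).
\]
Apply Proposition~\ref{p:key} with $K=\emptyset$ and $\FF_k=\mathcal F(\mathbf 0,\vv(\cc_k))+\Psi(\cc_k)$. It shows that $\tilde\uu\in\E$ and $\fa(\tilde\uu,\pphi)=\int\Psi'(\cc)\mathbf k\cdot\pphi$ on $\E$. Therefore
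\[
\fa(\tilde\uu-\uu,\tilde\uu-\uu)+\Lambda\norm{P(\tilde\uu-\uu)}_2^2=0 .
\]
By \eqref{garding} and \eqref{ehrling}, $\tilde\uu=\uu$. Hence $\Psi'(\cc)\mathbf k=\mathbf 0$, so $\mathbf k=\mathbf 0$ and $P\uu=\mathbf 0$. The same two inequalities now give $\uu=\mathbf 0$. \qed

\subsection{Proof of Theorem \ref{t:time}}

We argue by induction on $j$. The map $\TT\mapsto\hat\vv^0=\vv^0\circ\yy\in X$ is differentiable at $\mathbf 0$, since $\vv^0\in C^1(\overline B)$. At step $j$, the inertial terms acting on $\vv^j$ are given by the form
\[
\fc^j(\uu,\pphi)=\int\Big(\frac\uu{\Delta t}+\tC\uu\Big)\cdot\pphi-(\uu\otimes\vv^{j-1}):\nabla\pphi .
\]
It satisfies \eqref{cbound}. Since $\vv^{j-1}\in X$ is divergence free, $\fc^j(\uu,\uu)=\norm\uu_2^2/\Delta t$ for $\uu\in V^a$. So each step is a strictly monotone coercive problem and has a unique weak solution. This solution is nondegenerate when $\fc$ is replaced by $\fc^j$. The same monotonicity gives uniqueness in $\Omega_\TT$.

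The proof of Proposition~\ref{p:L2} applies to $\vv^j$ with
\[
\FF_0=\ff^j-\varrho\Big(\frac{\vv^j-\vv^{j-1}}{\Delta t}+(\nabla\vv^j)\vv^{j-1}+\tC\vv^j\Big).
\]
Indeed, Step 1 requires only that $\vv^{j-1}\in L^{q^*}_{loc}$ for $q<3n/(n+1)$, and it proves the same for $\vv^j$. Step 2 arises only for $r\ge4$, where both velocities are bounded.

Finally, replace \eqref{F} by
\[
\dual{\mathcal F^j(\TT,\uu)}\pphi=\int\g\Big(\ff^j\circ\yy-\varrho\tC\uu-\varrho\frac{\uu-\hat\vv^{j-1}}{\Delta t}\Big)\cdot\pphi+\varrho(\uu\otimes\hat\vv^{j-1})\N:\nabla\pphi,
\]
where $\hat\vv^{j-1}=\vv^{j-1}_\TT\circ\yy$. By the induction hypothesis, this map is Fr\'echet differentiable at $(\mathbf 0,\vv^j)$, and its partial derivative in $\uu$ is $-\varrho\,\fc^j$. The fixed point argument of Section~\ref{s:mat} gives the existence of $\vv^j_\TT$ and the differentiability of $\vv^j_\TT\circ\yy$. The differentiability of $J^j$ follows from \eqref{JT}, with $\mathcal F^j$ in place of $\mathcal F$, and Corollary~\ref{c:frechet}. \qed

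\section{Conclusion}

Under Assumption~\ref{asm}, the drag of a nondegenerate steady flow is shape differentiable in two and three dimensions, for shear-thinning as well as shear-thickening fluids. The bounded gradient of the planar theory is replaced by two ingredients: the square integrability \eqref{L2}, and the choice \eqref{E} of the space in which the linearized and adjoint problems are solved.

Several questions remain open here. We do not prove that the shape gradient depends continuously on the shape. The classical formula \eqref{classical} is obtained only under a continuity hypothesis, whereas \eqref{dJ} and \eqref{layer} need none. The pure power law, whose viscosity vanishes or blows up at zero shear rate, does not satisfy \eqref{structure}. Finally, Theorem~\ref{t:time} is proved for a fixed time step. In continuous time the weight $\omega$ varies with $t$, and our argument would require a uniqueness theorem for the linearized evolution in the corresponding weighted space, which we have not established.

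\begin{thebibliography}{99}
\bibitem{ABH} F. Abraham, M. Behr, M. Heinkenschloss, Shape optimization in steady blood flow: a numerical study of non-Newtonian effects, Comput. Methods Biomech. Biomed. Engin. 8 (2005) 127--137.
\bibitem{AG} C. Amrouche, V. Girault, Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension, Czechoslovak Math. J. 44 (1994) 109--140.
\bibitem{Arada1} N. Arada, Optimal control of shear-thinning fluids, SIAM J. Control Optim. 50 (2012) 2515--2542.
\bibitem{Arada2} N. Arada, Optimal control of shear-thickening flows, SIAM J. Control Optim. 51 (2013) 1940--1961.
\bibitem{BKR} H. Beir\~ao da Veiga, P. Kaplick\'y, M. R\r{u}\v zi\v cka, Boundary regularity of shear thickening flows, J. Math. Fluid Mech. 13 (2011) 387--404.
\bibitem{BFLS} J.A. Bello, E. Fern\'andez-Cara, J. Lemoine, J. Simon, The differentiability of the drag with respect to the variations of a Lipschitz domain in a Navier--Stokes flow, SIAM J. Control Optim. 35 (1997) 626--640.
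\bibitem{BR} L.C. Berselli, M. R\r{u}\v zi\v cka, Global regularity properties of steady shear thinning flows, J. Math. Anal. Appl. 450 (2017) 839--871.
\bibitem{CF} E. Casas, L.A. Fern\'andez, Distributed control of systems governed by a general class of quasilinear elliptic equations, J. Differential Equations 104 (1993) 20--47.
\bibitem{Christof} C. Christof, Optimal control of semilinear elliptic partial differential equations with non-Lipschitzian nonlinearities, arXiv:2406.03110.
\bibitem{DE} L. Diening, F. Ettwein, Fractional estimates for non-differentiable elliptic systems with general growth, Forum Math. 20 (2008) 523--556.
\bibitem{EG} L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.
\bibitem{FT} C. Foias, R. Temam, Structure of the set of stationary solutions of the Navier--Stokes equations, Comm. Pure Appl. Math. 30 (1977) 149--164.
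\bibitem{Galdi} G.P. Galdi, An Introduction to the Mathematical Theory of the Navier--Stokes Equations, 2nd ed., Springer, 2011.
\bibitem{Guerra} T. Guerra, Distributed control for shear-thinning non-Newtonian fluids, J. Math. Fluid Mech. 14 (2012) 771--789.
\bibitem{Halkin} H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974) 229--236.
\bibitem{HHM} A. Hannukainen, N. Hyv\"onen, L. Mustonen, An inverse boundary value problem for the $p$-Laplacian, arXiv:1803.10591.
\bibitem{Kap} P. Kaplick\'y, Regularity of flows of a non-Newtonian fluid subject to Dirichlet boundary conditions, Z. Anal. Anwend. 24 (2005) 467--486.
\bibitem{Nik} S.M. Nikol'ski\u\i, Approximation of Functions of Several Variables and Imbedding Theorems, Springer, 1975.
\bibitem{Savare} G. Savar\'e, Regularity results for elliptic equations in Lipschitz domains, J. Funct. Anal. 152 (1998) 176--201.
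\bibitem{Slawig} T. Slawig, Distributed control for a class of non-Newtonian fluids, J. Differential Equations 219 (2005) 116--143.
\bibitem{SS1} J. Soko\l owski, J. Stebel, Shape sensitivity analysis of time-dependent flows of incompressible non-Newtonian fluids, arXiv preprint, September 2011.
\bibitem{SS2} J. Soko\l owski, J. Stebel, Shape sensitivity analysis of incompressible non-Newtonian fluids, in: System Modeling and Optimization, IFIP AICT 391, Springer, 2013, pp. 427--436.
\bibitem{SZ} J. Soko\l owski, J.-P. Zol\'esio, Introduction to Shape Optimization, Springer, 1992.
\bibitem{WR} D. Wachsmuth, T. Roub\'\i\v cek, Optimal control of planar flow of incompressible non-Newtonian fluids, Z. Anal. Anwend. 29 (2010) 351--376.
\bibitem{Zhikov} V.V. Zhikov, Weighted Sobolev spaces, Sb. Math. 189 (1998) 1139--1170.
\end{thebibliography}

\end{document}
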